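\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage{hyperref}

\newcommand{\C}{\mathbb{C}}
\newcommand{\Nat}{\mathbb{N}}
\newcommand{\Rat}{\mathscr{R}}
\newcommand{\RH}{\mathscr{RH}_\infty}
\newcommand{\abs}[1]{\left\vert#1\right\vert}
\newcommand{\norm}[1]{\left\Vert#1\right\Vert}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}

\begin{document}

\title{Characterising Length Invariance in Platoons with Symmetric Finite Range Coupling}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Pates observed that retuning the last vehicle of a nearest neighbour bidirectional platoon can make its closed loop transfer functions independent of its length. We ask which coupling patterns permit this. The vehicles are $m$th order integrators and the controllers are proper and rational. All but the last few vehicles apply a common controller to a fixed sum, with symmetric nonnegative weights, of their positions relative to $r$ neighbours on either side. When this coupling is connected, exact length invariance is always achievable for $r\leq2$, is achievable for $r=3$ and $r=4$ precisely when explicit discriminants vanish, and is never achievable for $r\geq5$. The obstruction is the genus of an algebraic curve. Nevertheless, for all such weights and all $m$, a suitable common controller and $r$ retuned vehicles give a nominal stability margin that is independent of the length. For $m=1$ the entries of the sensitivity function can also be kept uniformly bounded. For $m\geq2$, exact invariance together with internal stability forces exponential disturbance amplification.
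\end{abstract}

\section*{Notation}

We write $\Rat$ for the proper real-rational functions of $s$, $\RH$ for those without poles in $\re s\geq0$, and $\norm{\cdot}_\infty$ for the H-infinity norm. The unit vectors are $e_j$, and $\mathbf 1$ is the vector of ones. For a Laurent polynomial $f(\eta)=\sum_kf_k\eta^k$ and $n\in\Nat\cup\{\infty\}$, $T_n(f)$ is the Toeplitz matrix $(f_{i-j})_{i,j=1}^n$. Its norm is at most $\max_{\abs\eta=1}\abs{f(\eta)}$. If $f$ contains no positive powers of $\eta$ and $h$ no negative powers, then $T_\infty(fgh)=T_\infty(f)T_\infty(g)T_\infty(h)$.

\section{Introduction}

Symmetric bidirectional control of a platoon deteriorates as vehicles are added \cite{SPH04}. For double integrators with identical position and velocity gains, the stability margin of a platoon of length $n$ decays like $n^{-2}$ \cite{BMH09}. With identical loops containing three or more integrators, long platoons are unstable \cite{BH05,PY18}, and the same difficulty arises in more general networks \cite{TBS23}. The usual remedy is to break the symmetry at every vehicle \cite{BMH09,HB12}. This can give a margin that is independent of $n$, at the price of exponential amplification \cite{HMHS15}.

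A less invasive remedy is to let the end of the platoon imitate the infinitely many vehicles that are missing behind it. This is the idea of the wave absorbing controller of Martinec et al.\ \cite{MHHS14}. The absorber contains a square root, and is implemented by approximation. Pates \cite[Lemma 1]{Pat24} found an instance in which no approximation is needed. If the last vehicle has loop gain $1/s$ and all the others have loop gain $(s+1)/s^2$, then the return difference splits into two triangular factors, and the entries of the sensitivity function do not depend on $n$. That result concerns nearest neighbour coupling and at most two integrators, and an extension to higher order vehicles is suggested there.

We ask how much of this phenomenon survives when each vehicle sees further. We consider $m$th order integrators with proper rational controllers, coupled to $r$ neighbours on each side through fixed, symmetric, nonnegative weights that connect the platoon. A common controller may be chosen freely, as may the control laws of a bounded number of vehicles at the rear. \emph{For which weights can the platoon be made independent of its length?}

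Our main result, Theorem~\ref{thm:1}, gives the complete answer, which is the same for every $m$. All weights work for $r\leq2$, explicit exceptional families work for $r=3$ and $r=4$, and no weights work for $r\geq5$. For example, the weights $(3,2,1)$ work and $(1,1,1)$ do not. In the positive cases the design is internally stable, and only $r$ vehicles are retuned. The case $r=1$ supplies the higher order extension suggested in \cite{Pat24}. In the negative cases even the $(1,1)$ entry of the sensitivity function cannot be made invariant, and this remains so if the rear vehicles know $n$ and see every measurement.

The proof reduces the question to whether a curve of spectral factors has genus zero. The algebraic function behind this curve is familiar from the enumeration of lattice paths \cite{BF02}, where Bousquet-M\'elou \cite{BM08} used the pairing of reciprocal roots to bound its degree by $2^r$. We use the same pairing. To our knowledge, neither the classification of the weights giving genus zero nor its control interpretation has appeared before.

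Section~\ref{sec:prob} sets up the model. Sections~\ref{sec:fac} and~\ref{sec:curve} develop a design procedure and analyse the curve, and Section~\ref{sec:exact} proves Theorem~\ref{thm:1}. In Section~\ref{sec:all} we show that, for all weights in our class, retuning $r$ vehicles gives a uniform nominal stability margin and invariance up to an exponentially small error (Theorem~\ref{thm:2}). In Section~\ref{sec:amp} we show that stable, exactly invariant designs can have uniformly bounded sensitivity entries when $m=1$, but never when $m\geq2$ (Theorem~\ref{thm:3}).

\section{Problem formulation}\label{sec:prob}

Fix $m\in\Nat$. Following \cite{Pat24}, the positions $y$, spacing errors $\Delta y$, inputs $u$ and disturbances $d$ of $n$ vehicles are related by
\[
y=s^{-m}u,\qquad \Delta y=X_ny+d,\qquad u=-K_n\Delta y,
\]
where $X_n=T_n(1-\eta)$ and $K_n\in\Rat^{n\times n}$. The transfer function from $d$ to $\Delta y$ is the sensitivity function
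\[
S_n=(I+s^{-m}X_nK_n)^{-1}.
\]
The \emph{closed loop poles} are the poles of
\begin{equation}\label{eq:four}
S_n,\qquad s^{-m}S_nX_n,\qquad K_nS_n,\qquad R_n=(I+s^{-m}K_nX_n)^{-1},
\end{equation}
and the platoon is internally stable if they all lie in $\re s<0$.

The coupling is described by weights $w_1,\ldots,w_r$. We assume throughout that
\begin{equation}\label{eq:weights}
w_j\geq0,\qquad w_r>0,\qquad \gcd\{j:w_j>0\}=1.
\end{equation}
The last condition prevents the platoon from splitting into interleaved, uncoupled platoons. Put
\[
a(\eta)=\sum_{j=1}^rw_j(2-\eta^j-\eta^{-j}),\qquad Y_n=T_n\!\left(\frac{a(\eta)}{1-\eta}\right).
\]
If $d=0$ and $k\leq n-r$, then
\[
(Y_n\Delta y)_k=\sum_{j=1}^rw_j(2y_k-y_{k-j}-y_{k+j}),
\]
where $y_i=0$ for $i\leq0$, so the leader stands in for any missing predecessors. For $r=1$ and $w_1=1$ we have $Y_n=X_n^\top$, which is the bidirectional architecture of \cite{Pat24}.

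A \emph{design} consists of a nonzero $c\in\Rat$, an integer $N\geq r$, and controllers $K_n$, defined for all large $n$, that agree with $cY_n$ except in their last $N$ rows. These rows form the \emph{tail}. A design is called
\begin{itemize}
\item \emph{stable} if each of its platoons is internally stable;
\item \emph{length invariant} if, for every $i$ and $j$, $(S_n)_{ij}$ is the same for all large $n$.
\end{itemize}
In general the tail may be full and may depend on $n$. We call it \emph{fixed} if it has the form $[\,0\;\;F\,]$ with $F$ independent of $n$. We call it \emph{local} if it is fixed, $N=r$, and vehicle $k$ uses only the errors $\Delta y_j$ with $j>k-r$. A local tail therefore needs no additional sensors, although it may filter each measurement separately.

Finally, write $a(\eta)=A(\eta+\eta^{-1})$. The real polynomial $A$ has degree $r$ and leading coefficient $-w_r$, and \eqref{eq:weights} gives
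\begin{equation}\label{eq:A}
A(2)=0,\qquad A>0\text{ on }[-2,2),\qquad A'<0\text{ on }[2,\infty).
\end{equation}
In particular, the only zero of $a$ on the unit circle is a double zero at $\eta=1$. Let $\nu\in\{0,1,2\}$ count how many of the two polynomials
\begin{equation}\label{eq:nu}
\frac{A(x)-A(2)}{x-2},\qquad\frac{A(x)-A(-2)}{x+2}
\end{equation}
have a repeated complex root.

\section{Results}

\subsection{Designs from factorisations}\label{sec:fac}

We first extend the triangular factorisation of \cite{Pat24}. Consider an identity
\begin{equation}\label{eq:fac}
z+a(\eta)=\kappa\,\ell(\eta^{-1})\,b(\eta)\,\ell(\eta).
\end{equation}
Here $\ell$ is a polynomial of degree $r_0\leq r$ with $\ell(0)=1$, and $b(\eta)=b(\eta^{-1})$ is a Laurent polynomial of degree $r-r_0$. Their coefficients, as well as $z$ and $\kappa$, are real-rational functions of a parameter $t$. We call \eqref{eq:fac} \emph{admissible} if
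\begin{itemize}
\item for $t\in[0,1]$, the coefficients of $\ell$ and $b$ are finite and $b>0$ on $\abs\eta=1$;
\item $\ell=b=1$ at $t=0$, and $\ell(1)=0$ at $t=1$.
\end{itemize}
We will replace $t$ by a low-pass filter, so that $t=0$ corresponds to infinite frequency and $t=1$ to zero frequency.

\begin{lemma}\label{lem:1}
Given an admissible factorisation and $\delta>0$, there is a stable design with a local tail, defined for $n\geq2r$, with the following properties.
\begin{enumerate}
\item All closed loop poles lie in $\re s<-\delta$.
\item There are constants $\rho<1$ and $C_{ij}$ such that
\begin{equation}\label{eq:conv}
\norm{(S_n)_{ij}-(S_{n'})_{ij}}_\infty\leq C_{ij}\rho^n
\quad\text{for }n'\geq n\geq\max\{2r,i,j+r-1\}.
\end{equation}
\item If $b=1$, then \eqref{eq:conv} holds with $C_{ij}=0$, and the closed loop poles lie in a finite set that is independent of $n$.
\end{enumerate}
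\end{lemma}

\begin{proof}
By compactness there are a compact neighbourhood $U\subset\C$ of $[0,1]$ and constants $\Lambda>0$ and $0<\rho_0<1$ such that, for $t\in U$, the coefficients of $\ell$ and $b$ are finite and $\abs{1-b/\Lambda}\leq\rho_0$ on $\abs\eta=1$.

\textit{Part I: The filter.} For $h\in\Nat$, let
\[
\psi(s)=\frac1h\sum_{k=1}^h\frac{1}{1+2^ks}.
\]
If $\re v\geq0$, then $\re\frac1{1+v}\geq0$,
\[
\abs{\im\tfrac1{1+v}}\leq\min\{\abs v,\abs v^{-1}\},\qquad
1-\re\tfrac1{1+v}\geq\tfrac14\min\{1,\abs v\}^2.
\]
For $\re s\geq0$ and $\mu=\min\{1,2^h\abs s\}$, summing gives $\abs{\im\psi}\leq4\mu/h$ and $1-\re\psi\geq\mu^2/(4h)$. Hence
\begin{equation}\label{eq:par}
0\leq\re\psi\leq1,\qquad(\im\psi)^2\leq\tfrac{64}{h}(1-\re\psi).
\end{equation}
Set $\phi=(1-(1-\psi)^m)^m$. Then
\begin{equation}\label{eq:phi}
\phi=O(s^{-m})\text{ as }s\to\infty,\qquad\phi=1+O(s^m)\text{ as }s\to0.
\end{equation}
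The polynomial $(1-(1-x)^m)^m$ maps $[0,1]$ into itself. So for large $h$, $\phi$ maps the closed right half-plane, including $\infty$, into the interior of $U$. By compactness it does the same to a slightly larger half-plane. After rescaling $s$, we may assume that $\phi(s)\in U$ whenever $\re s\geq-\delta$.

\textit{Part II: The controllers.} Let $n\geq2r$, and put
\[
L=T_n(\ell),\qquad B=T_n(b),\qquad M=L^\top BL.
\]
The matrix $M$ is symmetric, and $M_{ij}=0$ for $\abs{i-j}>r$. For $n=\infty$ the product would be $T_\infty(z+a)/\kappa$. A nonzero term $L_{ki}B_{kk'}L_{k'j}$ is lost by truncation only if $k>n$ or $k'>n$, and then $i,j>n-r$. Therefore $M$ agrees with $T_n(z+a)/\kappa$ outside its trailing $r\times r$ block, and this block does not depend on $n$.

Define a diagonal matrix $Z$ by
\[
Z_{kk}=\begin{cases}z/\kappa=\ell(1)^2b(1)&\text{if }k\leq r,\\
(M\mathbf 1)_k=\ell(1)(L^\top B\mathbf 1)_k&\text{if }k>r.\end{cases}
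\]
The last equality holds because, for $k>r$, row $k$ of $L^\top B$ is supported on columns $k'>r_0$, where $(L\mathbf 1)_{k'}=\ell(1)$. Note that $Z_{kk}=z/\kappa$ for all $k\leq n-r$. The entries of $M$ and $Z$ are polynomials in the coefficients of $\ell$ and $b$. We have $M=Z=I$ at $t=0$, and $Z=0$ at $t=1$. Now set
\begin{equation}\label{eq:K}
W=(M-Z)X_n^{-1},\qquad K_n=s^mZ^{-1}W,\qquad t=\phi(s).
\end{equation}
Since $W=0$ at $t=0$, \eqref{eq:phi} shows that $K_n$ is proper.

We have $W_{kj}=\sum_{i\geq j}(M-Z)_{ki}$. For $k\leq n-r$ this equals $(Y_n)_{kj}/\kappa$, so these rows of $K_n$ are those of $cY_n$ with $c=s^m/z$. For $k>n-r$, row $k$ of $M-Z$ sums to zero, and so
\[
W_{kj}=-\sum_{i<j}(M-Z)_{ki}.
\]
This vanishes for $j\leq k-r$, so the tail is local. For $j\leq n-r+1$ the sum avoids the trailing block, and again equals $(Y_n)_{kj}/\kappa$. Thus
\begin{equation}\label{eq:W}
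We_j=Y_ne_j/\kappa\qquad\text{for }j\leq n-r+1.
\end{equation}

\textit{Part III: The closed loop.} By \eqref{eq:K}, $R_n=M^{-1}Z$. The other three matrices in \eqref{eq:four} are
\[
X_nR_nX_n^{-1},\qquad s^{-m}X_nR_n,\qquad s^m(I-R_n)X_n^{-1}.
\]
The matrix $L$ is unit lower triangular, and for $t\in U$,
\begin{equation}\label{eq:neu}
B^{-1}=\Lambda^{-1}\sum_{k\geq0}(I-B/\Lambda)^k,\qquad\norm{I-B/\Lambda}\leq\rho_0.
\end{equation}
So $R_n$ is analytic for $t\in U$, and it vanishes at $t=1$. By \eqref{eq:phi}, $s^{-m}R_n$ has no pole at $s=0$. This proves property 1. If $b=1$, then $R_n$ is a polynomial in the coefficients of $\ell$, and every closed loop pole is a pole in $s$ of one of these finitely many functions.

Finally,
\begin{equation}\label{eq:entry}
(I-S_n)_{ij}=\left(e_i^\top X_nL^{-1}\right)B^{-1}\left(L^{-\top}We_j\right).
\end{equation}
Let $p=\max\{i,j+r-1\}\leq n$. By triangularity and \eqref{eq:W}, the two bracketed vectors are supported on their first $p$ entries. These entries are independent of $n$ and bounded on $U$. This completes the proof of property 3. In general, the leading $p\times p$ block of $(I-B/\Lambda)^k$ is independent of $n$ once $n\geq p+kr$. Hence \eqref{eq:neu} gives \eqref{eq:conv} with $\rho=\rho_0^{1/r}$.
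\end{proof}

\begin{remark}
The stabilisation does not rely on cancellations between vehicles. The matrices $(1+2\delta/s)^mZ$ and $(s+2\delta)^mW$ are proper and analytic on $\re s\geq-\delta$, where $Z+WX_n=M$ is invertible. They therefore form a left coprime factorisation of $K_n$ over that half-plane, with a diagonal denominator. If each vehicle realises its own row of $K_n$ minimally, there are no hidden modes in $\re s\geq-\delta$.
\end{remark}

\subsection{The curve of spectral factors}\label{sec:curve}

Lemma~\ref{lem:1} gives exact invariance when $b=1$, so we now study all factorisations of this kind. Let $\mathcal B$ consist of $0$, $-A(-2)$ and the negatives of the critical values of $A$. For $z\in\C\setminus\mathcal B$, the $2r$ roots of $z+a(\eta)$ are distinct and form $r$ reciprocal pairs. A \emph{selection} $\{\zeta_1,\ldots,\zeta_r\}$ contains one root from each pair. It determines
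\[
q(\eta)=\prod_{i=1}^r(1-\zeta_i\eta)=1+q_1\eta+\cdots+q_r\eta^r,\qquad\kappa=-w_r/q_r,
\]
which satisfy
\begin{equation}\label{eq:spec}
z+a(\eta)=\kappa\,q(\eta^{-1})q(\eta),\qquad z=\kappa\,q(1)^2.
\end{equation}
The selections form a covering of $\C\setminus\mathcal B$ with $2^r$ sheets. Let $\Gamma$ be the associated compact Riemann surface \cite{Mir95}. Then $z$, $\kappa$ and the $q_j$ are meromorphic on $\Gamma$. If $-z\notin A([-2,2])$, no root lies on the unit circle, and the roots inside it form the \emph{inner selection}.

\begin{lemma}\label{lem:2}
The surface $\Gamma$ is connected, and its function field is $\C(z,\kappa)$. It has genus zero if and only if $r\leq2+\nu$.
\end{lemma}

\begin{proof}
\textit{Part I: Connectedness.} Regard the selections over a large positive $z$ as the vertices of an $r$-dimensional cube, two being adjacent if they differ in one pair. Continuation along loops acts by automorphisms of this cube. Let $J$ be the inner selection.

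A large circle fixes $J$ and permutes the $r$ pairs cyclically, since it permutes the roots of $z+A(x)$ cyclically. Next consider a loop that approaches $0$ through the right half-plane, circles it once and returns. This exchanges the two roots near the double zero $\eta=1$ of $a$, and no other root meets the unit circle. So it sends $J$ to an adjacent vertex. It follows that the orbit of $J$ contains every neighbour of $J$. Being an orbit, it then contains every neighbour of each of its members. It is therefore the whole cube, and $\Gamma$ is connected.

As $z\to\infty$, the inner roots have modulus of order $\abs z^{-1/r}$. Thus $\kappa$ has order $\abs z$ on $J$, and smaller order on every other selection. If two sheets carried the same germ of $\kappa$, continuing one of them to $J$ would give a contradiction. Hence $\kappa$ has degree $2^r$ over $\C(z)$, and generates the function field.

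\textit{Part II: A formula for the genus.} Let $\beta\in\mathcal B$, and let $x_0$ be a root of $\beta+A(x)$ of multiplicity $k$. For $z$ near $\beta$ it gives $k$ pairs of roots, and the choices from these pairs are words in $\{\pm1\}^k$. A small loop around $\beta$ acts on these words in one of two ways.
\begin{itemize}
\item If $x_0\neq\pm2$, the roots form two reciprocal clusters of size $k$, each permuted cyclically. The action is the cyclic shift.
\item If $x_0=\pm2$, the roots form one cluster of size $2k$. It is permuted cyclically, and $k$ turns send each root to its reciprocal. The action is the twisted shift $(\sigma_1,\ldots,\sigma_k)\mapsto(-\sigma_k,\sigma_1,\ldots,\sigma_{k-1})$.
\end{itemize}
The action on selections is the product of these actions over the distinct roots $x_0$. Let $\theta_\beta$ be its number of cycles divided by $2^r$. Equivalently, $\theta_\beta$ is the average over all selections of the reciprocal of the period. Define
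\[
\varepsilon_\beta=\begin{cases}\tfrac12-\theta_\beta&\text{if }\beta\in\{0,-A(-2)\},\\1-\theta_\beta&\text{otherwise.}\end{cases}
\]
The two special values are distinct by \eqref{eq:A}. At infinity the action is the cyclic shift on $\{\pm1\}^r$. Its number of cycles is
\[
\mathcal N_r=\frac1r\sum_{i=1}^r2^{\gcd(i,r)},\qquad
(\mathcal N_1,\ldots,\mathcal N_7)=(2,3,4,6,8,14,20).
\]
By the Riemann--Hurwitz formula, the genus $g$ satisfies
\begin{equation}\label{eq:RH}
2g-2=-2^{r+1}+(2^r-\mathcal N_r)+2^r\sum_{\beta\in\mathcal B}(1-\theta_\beta)
=2^r\sum_{\beta\in\mathcal B}\varepsilon_\beta-\mathcal N_r.
\end{equation}

\textit{Part III: The case $r\geq5$.} Every period of the twisted shift divides $2k$ but not $k$, and so is even. Hence $\varepsilon_\beta\geq0$ at the two special values. If $k$ is even, every period is a multiple of 4. If $k\geq3$ is odd, the two alternating words have period 2, and all others have period at least 6. In both cases the average reciprocal period is at most $\frac14$. Other factors in the product can only lengthen periods, so $\varepsilon_\beta\geq\frac14$ if $2$ or $-2$ is a multiple root of $\beta+A$.

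At any other $\beta\in\mathcal B$, the action contains a cyclic shift with $k\geq2$, which fixes at most half of the words. So $\varepsilon_\beta\geq\frac14$ there too.

We claim that $\sum_\beta\varepsilon_\beta\geq\frac14$. If not, then $A'(\pm2)\neq0$, and $A$ has no critical values other than $0$ and $A(-2)$. By \eqref{eq:A}, a critical point $x_0\in(-2,2)$ would satisfy $A(x_0)=A(-2)$. Then $A$ would have an extremum in $(-2,x_0)$ with a positive value different from $A(-2)$, which is impossible. So $A'\neq0$ on $[-2,2]$. The inverse of $A|_{[-2,2]}$ is therefore analytic near the segment $[0,A(-2)]$, which contains all the critical values. This branch of $A^{-1}$ is then fixed by the loop around infinity. But that loop permutes the $r$ branches cyclically, and the claim follows.

We have $\mathcal N_r\leq2^{r-2}$ for $r\geq5$. This follows from the listed values for $r\leq7$, and from $\mathcal N_r\leq2^r/r+2^{r/2}$ for $r\geq8$. Hence \eqref{eq:RH} gives $g\geq1$.

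\textit{Part IV: The case $r\leq4$.} Let $\iota_\beta$ be the sum of $k-1$ over the distinct roots of $\beta+A$, so that $\sum_\beta\iota_\beta=\deg A'=r-1$. The table lists every possible pattern of multiplicities. A star marks the root $\pm2$, and unstarred simple roots are omitted.
\[
\renewcommand{\arraystretch}{1.3}\setlength{\arraycolsep}{3.5pt}
\begin{array}{c|cccc|cccc|ccc}
&2&3&1^*&2^*&1^*,2&1^*,3&2^*,2&3^*&2,2&4&4^*\\\hline
\theta_\beta&\frac34&\frac12&\frac12&\frac14&\frac12&\frac14&\frac14&\frac14&\frac58&\frac38&\frac18\\
\iota_\beta&1&2&0&1&1&2&2&2&2&3&3\\
\iota_\beta-4\varepsilon_\beta&0&0&0&0&1&1&1&1&\frac12&\frac12&\frac32
\end{array}
\]
The patterns counted by $\nu$ are those of the middle group, together with $4^*$. Let $\chi$ count the occurrences of patterns from the last group. These need $r=4$ and have $\iota_\beta\geq2$, so $\chi\leq1$. Summing the last row gives
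\[
4\sum_\beta\varepsilon_\beta=r-1-\nu-\chi/2.
\]
For $r\leq2$ we have $\nu=0$. So \eqref{eq:RH} yields
\[
g=\begin{cases}0&\text{if }r\leq2,\\1-\nu&\text{if }r=3,\\4-2\nu-\chi&\text{if }r=4.\end{cases}
\]
Since $g\geq0$, in each case $g=0$ if and only if $\nu\geq r-2$.
\end{proof}

\subsection{Exact length invariance}\label{sec:exact}

The construction in Lemma~\ref{lem:1} is only one way of choosing a tail, and one might hope that another would succeed when $\Gamma$ has positive genus. The next theorem rules this out. The reason is that a distant proper controller cannot affect the first terms of a high frequency expansion.

\begin{theorem}\label{thm:1}
Let $m\in\Nat$, let the weights satisfy \eqref{eq:weights}, and let $\nu$ be the number of polynomials in \eqref{eq:nu} with a repeated root. The following are equivalent.
\begin{enumerate}
\item[(i)] $r\leq2+\nu$.
\item[(ii)] There is a stable design with a local tail such that $(S_n)_{ij}$ is the same for all $n\geq\max\{2r,i,j+r-1\}$, and the closed loop poles lie in a finite set independent of $n$.
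\item[(iii)] There is a design, not necessarily stable, such that $(S_n)_{11}$ is the same for infinitely many $n$.
\item[(iv)] There is a design with a fixed tail, not necessarily stable, whose closed loop poles lie in a finite set independent of $n$.
\end{enumerate}
In particular, a length invariant design always exists if $r\leq2$, and never exists if $r\geq5$.
\end{theorem}

\begin{proof}
Clearly (ii) implies both (iii) and (iv).

\textit{Part I: (i) implies (ii).} By Lemma~\ref{lem:2}, $\Gamma$ is a sphere. Conjugating $z$ and the selection defines an antiholomorphic involution of $\Gamma$, which fixes the inner selections over $z>0$. An antiholomorphic involution of the sphere with a fixed point is $t\mapsto\bar t$ in a suitable coordinate. In this coordinate $z$, $\kappa$ and the $q_j$ are real-rational.

The inner selection is single valued near the positive axis, including near any points of $\mathcal B$ on it. So the inner selections over $z>0$, with their limits at $z=\infty$ and $z=0$, form a closed arc of the real circle, on which $z$ is injective. After a real M\"obius change of coordinate this arc is $[0,1]$, with $z=\infty$ at $t=0$ and $z=0$ at $t=1$.

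On the arc all $\abs{\zeta_i}\leq1$, so the $q_j$ are finite. At $t=0$ all the $\zeta_i$ vanish, and at $t=1$ one of them equals 1. Hence \eqref{eq:spec} is an admissible factorisation with $\ell=q$ and $b=1$, and Lemma~\ref{lem:1} gives (ii).

\textit{Part II: (iii) implies (i).} Take any design, and put $z=s^m/c$. Then $z\to\infty$ as $s\to\infty$. For large $s$, let $q$ and $\kappa$ be given by the inner selection over $z(s)$. It is enough to show that $\kappa$ is a rational function of $s$. Indeed, the function field $\C(z,\kappa)$ of $\Gamma$ then embeds in $\C(s)$. By L\"uroth's theorem it is generated by a single element, so $\Gamma$ has genus zero, and Lemma~\ref{lem:2} gives (i).

Consider the expansion
\[
S_n=\sum_{l\geq0}(-s^{-m}X_nK_n)^l,
\]
whose $l$th term is $O(s^{-l})$. For fixed $k$ and $l$ and large $n$, row $k$ of $(X_nK_n)^l$ does not involve the tail, because all other rows are banded. So each coefficient of $(S_n)_{k1}$ at $s=\infty$ eventually equals the corresponding coefficient of the $k$th entry of $(I+z^{-1}X_\infty Y_\infty)^{-1}e_1$.

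To compute this vector, identify a square summable sequence $(v_k)$ with $\sum_kv_k\eta^{k-1}$, and let $v(\eta)=q(1)/q(\eta)$. By \eqref{eq:spec},
\[
\frac{a(\eta)v(\eta)}{1-\eta}=\kappa q(1)\frac{q(\eta^{-1})-q(1)}{1-\eta}+z\,\frac{1-v(\eta)}{1-\eta}.
\]
The first term contains only negative powers of $\eta$, and the second is analytic on the closed unit disc. So $Y_\infty v$ is the second term, and $v+z^{-1}X_\infty Y_\infty v=e_1$. We conclude that if $(S_n)_{k1}$ is the same for infinitely many $n$, then for large $s$ this common value is
\begin{equation}\label{eq:col}
\text{the coefficient of }\eta^{k-1}\text{ in }q(1)/q(\eta).
\end{equation}
Under (iii), taking $k=1$ shows that $q(1)$ is rational in $s$. Hence so is $\kappa=z/q(1)^2$.

\textit{Part III: (iv) implies (i).} Again we show that $\kappa$ is rational in $s$. Let $D_n=\det(I+s^{-m}X_nK_n)$. Its zeros are closed loop poles, and its poles lie among $0$ and the poles of $c$ and of the tail. All of these belong to a finite set $P$ independent of $n$. So the logarithmic derivative of $D_{n+1}/D_n$ lies in the finite dimensional space
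\[
V=\operatorname{span}\{(s-p)^{-1}:p\in P\}.
\]
Near $s=\infty$,
\[
\log D_n=\sum_{l\geq1}\frac{(-1)^{l+1}}{l}s^{-ml}\operatorname{tr}(X_nK_n)^l.
\]
The matrices $X_nK_n$ have bounded bandwidth. They agree with $cT_n(a)$ apart from the first row and the last $N$ rows, whose nonzero entries do not depend on $n$. For fixed $l$ and large $n$, increasing $n$ by one therefore inserts a single entry into the diagonal of $(X_nK_n)^l$. This entry is $c^l$ times the mean of $a^l$ over the unit circle.

Hence each coefficient of $\log(D_{n+1}/D_n)$ at $s=\infty$ eventually equals that of the mean of $\log(1+a/z)$. By \eqref{eq:spec}, this mean is $\log(\kappa/z)$. A fixed finite number of coefficients determines an element of $V$, so the logarithmic derivatives are eventually independent of $n$. It follows that $\kappa/z=D_{n+1}/D_n$ for large $n$, and so $\kappa$ is rational.
\end{proof}

\begin{remark}
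For $r=3$, computing the two discriminants turns (i) into
\[
w_2^2=4w_3(w_1+w_2)\qquad\text{or}\qquad w_2^2=4w_3(w_1-w_2).
\]
The weights $(3,2,1)$ satisfy the second equation. The weights $(1,1,1)$ satisfy neither, and for them $\Gamma$ is an elliptic curve. The case $r=4$ also occurs. For the weights $(620,422,55,2)$,
\[
A(x)=(2-x)(x+7)^2(2x+31)=2700-(x+2)(x+13)^2(2x-1),
\]
so $\nu=2$. Thus four is exactly the largest range at which length invariance is possible.
\end{remark}

\begin{remark}
For $r\leq2$ the factors are explicit. If $r=1$ and $w_1=1$, then $q=1-t\eta$ and $\kappa=1/t$. With $t=1/(s+1)$, \eqref{eq:K} returns the loop gains of \cite{Pat24}. If $r=2$, the factors are parametrised by
\[
q=1-\frac{w_1\tau}{w_2(1-\tau)}\eta-\tau\eta^2,\qquad\kappa=\frac{w_2}{\tau}.
\]
For example, take $m=1$, weights $(4,3)$ and $\tau=1/(s+3)$. Then \eqref{eq:K} gives
\[
c=\frac{3(s+2)^2(s+3)}{s(3s+8)^2},\qquad(S_n)_{11}=\frac{s(3s+8)}{3(s+2)(s+3)},
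\]
and for every $n\geq4$ the closed loop poles lie in $\{-2,-3\}$.
\end{remark}

\subsection{Arbitrary weights}\label{sec:all}

Exact invariance requires the tail to match all $r$ modes of the platoon. At zero frequency, however, only one of these modes fails to decay along the platoon. That mode can always be matched, by using it as the parameter $t$.

\begin{theorem}\label{thm:2}
Let $m\in\Nat$ and $\delta>0$, and let the weights satisfy \eqref{eq:weights}. There is a stable design with a local tail whose closed loop poles lie in $\re s<-\delta$ for all $n\geq2r$, and whose sensitivity functions satisfy the exponential estimate \eqref{eq:conv}.
\end{theorem}

\begin{proof}
Write $x=\eta+\eta^{-1}$ and $x_t=t+t^{-1}$, and set
\[
z=-A(x_t),\qquad\kappa=\frac{w_r}{t^r},\qquad\ell=1-t\eta,\qquad
b=\frac{t^{r-1}}{w_r}\,\frac{A(x)-A(x_t)}{x_t-x}.
\]
Since $\ell(\eta^{-1})\ell(\eta)=t(x_t-x)$, identity \eqref{eq:fac} holds. The divided difference is a polynomial in $x$ and $x_t$ of total degree $r-1$, in which $x_t^{r-1}$ has coefficient $w_r$. So $b$ is a polynomial in $t$, and $b=1$ at $t=0$.

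For $0<t\leq1$ and $\abs\eta=1$ we have $-2\leq x\leq2\leq x_t$. By \eqref{eq:A}, $b>0$ if $x<x_t$. If $x=x_t=2$, then $b=-A'(2)/w_r>0$. The factorisation is therefore admissible, and Lemma~\ref{lem:1} applies.
\end{proof}

\begin{remark}
Even for $r=1$, this shows that the instability of long platoons with three or more integrators \cite{BH05,PY18} can be removed by choosing $c$ suitably and changing one vehicle, with no knowledge of $n$. The statement is nominal. It uses an exact match between $c$ and the tail, and we make no claim of robustness that is uniform in $n$.
\end{remark}

\subsection{Disturbance amplification}\label{sec:amp}

An entry of $S_n$ that is independent of $n$ may still be large. We finish by deciding when the entries of a stable, length invariant design can be bounded uniformly in their position.

\begin{theorem}\label{thm:3}
Let the weights satisfy \eqref{eq:weights}.
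\begin{enumerate}
\item If $m=1$, the designs in Theorem~\ref{thm:1}(ii) (when $r\leq2+\nu$) and in Theorem~\ref{thm:2} can be chosen so that $\sup_{n,i,j}\norm{(S_n)_{ij}}_\infty<\infty$.
\item If $m\geq2$, then every stable, length invariant design satisfies
\[
\limsup_{k\to\infty}\norm{S_{k1}}_\infty^{1/k}>1,
\]
where $S_{k1}$ is the eventual value of $(S_n)_{k1}$.
\end{enumerate}
\end{theorem}

\begin{proof}
\textit{Part I: $m=1$.} We use the notation from the proof of Lemma~\ref{lem:1}, where now $\phi=\psi$. Equation \eqref{eq:entry} can be written as
\[
I-S_n=(X_nL^{-1})B^{-1}(X_nL^{-1})^\top E,\qquad E=X_n^{-\top}(M-Z)X_n^{-1}.
\]
We have $E_{ij}=\sum_{k\geq i}W_{kj}$, and $W_{kj}=0$ for $k\geq j+r$. As $E$ is symmetric, it follows that $E_{ij}=0$ for $\abs{i-j}\geq r$, and that its entries are bounded on $U$ uniformly in $n$. The norm of $B^{-1}$ is uniformly bounded by \eqref{eq:neu}. It remains to bound the Euclidean norms of the rows of $X_nL^{-1}$. These are at most the $H^2$ norm of $(1-\eta)/\ell(\eta)$ on the unit disc.

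In both designs, for $t$ near 1,
\[
\ell(\eta)=(1-\zeta(t)\eta)\hat\ell(\eta),
\]
where $\hat\ell$ is bounded away from zero on the closed disc, $\zeta$ is analytic, $\zeta(1)=1$, and $\lambda=\zeta'(1)>0$. In Theorem~\ref{thm:2} this holds with $\zeta=t$. In Theorem~\ref{thm:1}, Part I of the proof of Lemma~\ref{lem:2} shows that $z$ has a double zero on $\Gamma$ at $t=1$. Since $z=-a(\zeta)$, the root $\zeta$ near 1 is a local coordinate there. It is real and less than 1 for $t<1$, so $\lambda>0$.

For $\abs\zeta<1$, the squared $H^2$ norm of $(1-\eta)/(1-\zeta\eta)$ is
\[
1+\frac{\abs{1-\zeta}^2}{1-\abs\zeta^2},
\]
and for $\zeta=1$ it is 1. Put $\xi=1-\re t$. By \eqref{eq:par}, $\abs{1-t}^2\leq\xi(\xi+64/h)$ for $t=\psi(s)$ and $\re s\geq0$. For such $t$ in a small fixed neighbourhood of 1, and for large $h$,
\[
1-\abs\zeta^2=2\lambda\xi+O(\abs{1-t}^2)\geq\lambda\xi,\qquad\abs{1-\zeta}^2=O(\xi).
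\]
This gives the bound near $t=1$. For $t\in[0,1)$, $\ell$ has no zeros in the closed disc. Compactness and \eqref{eq:par} then give the bound on the rest of the range of $\psi$, once $h$ is large.

\textit{Part II: $m\geq2$.} By \eqref{eq:col},
\[
\sum_{k\geq1}S_{k1}\eta^{k-1}=\frac{q(1)}{q(\eta)}
\]
for large $s$. Hence the coefficients of $q$ are rational in $s$, and we continue them as such. The identity above persists coefficientwise, as does the following consequence of \eqref{eq:spec}:
\begin{equation}\label{eq:last}
q(\eta^{-1})q(\eta)-q(1)^2=-\frac{q_r}{w_r}a(\eta).
\end{equation}

Suppose that the limit superior is at most 1. Then the series converges for $\abs\eta<1$ and $\re s>0$. So for all but finitely many such $s$, $q$ has no zero in the open unit disc. Its coefficients are then bounded in the right half-plane, and have no pole at $s=0$.

Stability of $s^{-m}S_nX_n$ gives $q(1)=S_{11}=O(s^m)$ as $s\to0$. At $s=0$, \eqref{eq:last} therefore shows that $q(\eta^{-1})q(\eta)$ is a nonzero multiple of $a(\eta)$. So $\eta=1$ is a simple zero of $q$. Near $s=0$ this zero is $1/\zeta(s)$ with $\zeta$ analytic, and $1-\zeta$ vanishes to the same order as $q(1)$. Thus
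\[
\zeta(s)=1+\gamma s^p+O(s^{p+1}),\qquad\gamma\neq0,\quad p\geq m\geq2.
\]
Because $p\geq2$, there is a ray in the open right half-plane on which $\re(\gamma s^p)>0$. For all small $s$ on this ray $\abs{\zeta(s)}>1$, so $q$ has a zero in the open unit disc. This is a contradiction.
\end{proof}

\begin{remark}
The last step is the classical obstruction for predecessor following \cite{SPH04}, with $\zeta$ playing the part of the complementary sensitivity function. There is no conflict with the bounded entries reported in \cite{Pat24}. For $m=2$ the last controller there is $c_n=s$, which cancels an integrator, so that design is not internally stable in the sense of \eqref{eq:four}.
\end{remark}

\section{Conclusions}

For integrator vehicles with a common proper rational controller and fixed weights satisfying \eqref{eq:weights}, a bounded tail can hide the length of the platoon exactly when the curve of spectral factors has genus zero. This holds for all weights up to range two, for exceptional weights at ranges three and four, and at no greater range. A nominal stability margin that is independent of the length is available at every range. Our negative results do not cover architectures in which every vehicle filters each of its measurements separately, and we have not treated asymmetric weights.

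\end{document}
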